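\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PR}{\mathrm{PR}}

\title{Benefit of Interpolation on a Single Training Set:\\ Uniform Expansion and Limit Laws for the Risk of Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors that fit noisy data exactly can outperform their smoother counterparts. For nearest neighbors (NN) in dimension $d$, with weights proportional to $(\text{distance})^{-\gamma}$, Xing, Song and Cheng quantified this benefit by expanding the risk averaged over training sets, for $\gamma<d/3$ and a deterministic number $k$ of neighbors. We prove the expansion for the risk of the trained predictor itself. In regression, and in classification with $d\ge2$, this conditional risk is almost surely equivalent to its mean, simultaneously for all $k\le n^{1-\beta}$ and all $\gamma\in[0,\infty]$, with an error bound whose exponent cannot be improved. Consequently, mild interpolation beats $k$NN even when $k$NN is given the best $k$ for the observed sample. We also obtain central limit theorems with exact variances. The one for regression covers every $\gamma<d$ and shows a phase transition at $\gamma=2d/3$. One-dimensional classification is an exception: there the risk remains random in the limit, and interpolation loses to $k$NN with positive probability.
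\end{abstract}

\section{Introduction}

A predictor that reproduces every noisy training label is traditionally expected to generalize poorly. Local averages with singular weights are among the simplest counterexamples, and they allow the effect of interpolation to be computed exactly.

Devroye, Gy\"orfi and Krzy\.zak \cite{DGK} proved consistency for the weight $\|x-X_i\|^{-d}$, and Mitra and Sire \cite{MS} found its pointwise mean squared error (MSE). Barzilai, Kornowski and Shamir \cite{BKS} studied other exponents when all observations are used. Belkin, Hsu and Mitra \cite{BHM} restricted the average to $k$ neighbors, which gives the interpolated-NN algorithm. Minimax rates for this and related rules appear in \cite{BHM,BRT,XSC18}. The closest work to ours is that of Xing, Song and Cheng \cite{XSC}. Building on Samworth \cite{Sam}, their main theorem gives the leading constants of the MSE and the classification regret for $\gamma<d/3$. They deduce that the optimal risk of interpolated-NN, divided by that of $k$NN, converges to
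\begin{equation}\label{PR}
\PR(d,\gamma)=\left(\frac{(d-\gamma)^2}{d(d-2\gamma)}\right)^{\frac4{d+4}}\left(\frac{(d-\gamma)(d+2)}{d(d+2-\gamma)}\right)^{\frac{2d}{d+4}},
\end{equation}
which is less than one for small $\gamma>0$.

That theorem averages over training sets and fixes $(k,\gamma)$ in advance. A user has one training set and tunes on it. Since the gain is only a constant factor, it could be hidden by sampling fluctuations, or erased by a $k$NN rule whose $k$ happens to suit the sample.

In this work, we strengthen the main theorem of \cite{XSC} to a statement about the risk conditional on the training set. Theorem~\ref{main} controls that risk on one event, for all tuning parameters at once. Corollary~\ref{oracle} shows that (\ref{PR}) is the almost sure ratio between the two algorithms when each is tuned optimally for the observed sample. Theorems~\ref{cltreg} and~\ref{cltcls} give the law of the fluctuation around the mean. They show that the exponent in Theorem~\ref{main} is sharp, and that one-dimensional classification has to be excluded from the corollary.

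\section{Interpolated Nearest Neighbors and Conditional Risk}

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$. Put $\eta(x)=\E(Y|X=x)$, $\sigma^2(x)=\Var(Y|X=x)$ and $\eps=Y-\eta(X)$. Let $R_1(x)\le\dots\le R_n(x)$ be the sorted distances from $x$ to $X_1,\dots,X_n$. A subscript $(j)$ refers to the $j$th neighbor. The interpolated-NN estimator is
\[
\widehat\eta(x)=\sum_{j=1}^kW_{(j)}Y_{(j)},\qquad W_{(j)}=\frac{R_j^{-\gamma}}{\sum_{l\le k}R_l^{-\gamma}} .
\]
It equals $k$NN at $\gamma=0$ and $1$NN at $\gamma=\infty$. We write $W_i(x)$ for the weight of observation $i$, which is zero outside the $k$ nearest neighbors. In classification, $Y\in\{0,1\}$, $\widehat g=1\{\widehat\eta>1/2\}$ and $g=1\{\eta>1/2\}$. The pointwise losses are
\[
\text{Regression: }\ \ell=(\widehat\eta-\eta)^2,\qquad\quad\text{Classification: }\ \ell=|2\eta-1|\,1\{\widehat g\ne g\}.
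\]
For a test region $\cR$, define
\[
L(k,\gamma)=\int_\cR\ell(x)f(x)\,dx,\qquad M(k,\gamma)=\E L(k,\gamma).
\]
The random variable $L$ is the excess test error of the trained predictor. Its mean $M$ is the MSE or the regret.

\section{Quantification of the Conditional Risk}

\subsection{Model Assumptions}

Let $\cS=\{x\in\cR:\eta(x)=1/2\}$. To treat the two tasks together, set
\[
(\cM,m,w)=\begin{cases}(\cR,\ d,\ f)&\text{in regression},\\(\cS,\ d-1,\ f/\|\dot\eta\|)&\text{in classification},\end{cases}
\qquad d\mu=w\,d\mathrm{Vol}^m\ \text{ on }\cM .
\]
The following conditions are in force throughout.
\begin{enumerate}
\item[A.1] $\cR\subset\mathbb R^d$ is a compact $d$-dimensional $C^3$ manifold with boundary. On a neighborhood of $\cR$, $f$ is positive and $C^2$, and $\eta$ is $C^3$.
\item[A.2] In regression, $\sigma^2$ is positive and Lipschitz on that neighborhood, and $\sup_x\E(|Y|^p|X=x)<\infty$ for every $p$.
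\item[A.3] In classification, $\cS\neq\emptyset$ and $\dot\eta\ne0$ on $\cS$. The restriction of $\eta$ to $\partial\cR$ has nonzero gradient on $\cS\cap\partial\cR$. For $d=1$ this means $\cS\cap\partial\cR=\emptyset$.
\item[A.4] The function $a=d^{-1}\{\dot\eta^\top\dot f/f+\operatorname{tr}(\ddot\eta)/2\}$ is not identically zero on $\cM$.
\end{enumerate}
As in \cite{Sam}, the risk is measured on a test region. Ours lies inside the support, whereas \cite{XSC} state their theorem on the whole support. This avoids the bias at the edge of the support, for which their expansion has no term. The moment condition in A.2 is stronger than the finite variance assumed in \cite{XSC}. It is used for tail bounds; the mean $M$ depends on the noise only through $\sigma^2$. Condition A.4 says that the leading bias term is present.

\subsection{Main Theorem}

Let $\pi_d$ be the volume of the unit ball, and put
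\[
h=(k/n)^{1/d},\qquad r(x)=\frac h{(\pi_df(x))^{1/d}},\qquad b(x)=\frac{d-\gamma}{d+2-\gamma}\,a(x)r(x)^2,\qquad\Lambda_\gamma=\frac{(d-\gamma)^2}{d(d-2\gamma)} .
\]
In this notation, the approximation to $M$ found in \cite{XSC} is
\[
M_0(k,\gamma)=\int_\cM\Big(\frac{\Lambda_\gamma\sigma^2}k+b^2\Big)d\mu .
\]

\begin{theorem}\label{main}
Fix $\beta\in(0,1/2)$ and $\gamma_0\in(0,d/2)$. There is $c>0$ such that, for all $\delta,\alpha>0$ and all large $n$, the following hold with probability at least $1-n^{-\alpha}$.
\begin{enumerate}
\item[(i)] For all $1\le k\le n^{1-\beta}$ and all $\gamma\in[0,\infty]$,
\[
\left|\frac{L(k,\gamma)}{M(k,\gamma)}-1\right|\le n^\delta\Big(\frac kn\Big)^{\frac m{2d}} .
\]
\item[(ii)] If $m\ge1$, then for all $n^\beta\le k\le n^{1-\beta}$ and all $\gamma\in[0,\gamma_0]$,
\[
|L(k,\gamma)-M_0(k,\gamma)|\le n^{-c}M_0(k,\gamma).
\]
\end{enumerate}
The bound in (ii) also holds with $M$ in place of $L$, including when $m=0$.
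\end{theorem}

The last sentence is the expansion of \cite{XSC}, here with a uniform polynomial remainder and with $d/2$ in place of $d/3$. The main content lies in (i) and (ii). Because they are simultaneous, $k$ and $\gamma$ may be arbitrary functions of the data within the stated ranges. In particular, the theorem applies to
\[
L^*(\gamma)=\min_{1\le k\le n^{1-\beta}}L(k,\gamma),
\]
the risk of an oracle that chooses $k$ knowing both the sample and the distribution.

\begin{corollary}\label{oracle}
Let $m\ge1$ and $0<\beta<\min(d,4)/(d+4)$. Almost surely, $L^*(\gamma)/L^*(0)\to\PR(d,\gamma)$ uniformly on compact subsets of $[0,d/2)$, and
\[
\frac{\inf_{\gamma\in[0,\infty]}L^*(\gamma)}{L^*(0)}\to\PR(d,\gamma^*)<1,\qquad\gamma^*=d+1-\sqrt{(d+1)^2-d^2/2}.
\]
Almost surely, every sequence $\widehat\gamma_n$ that attains the infimum up to a factor $1+o(1)$ converges to $\gamma^*$.
\end{corollary}

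The proofs are in Appendices~\ref{pfmain} and~\ref{pforacle}.

\begin{remark}
Interpolated-NN does not need the oracle. By Theorem~\ref{main}(ii), the deterministic minimizer of $M_0(\cdot,\gamma)$ attains $L^*(\gamma)(1+o(1))$. Suppose $\PR(d,\gamma)<1$. Then almost surely, for all large $n$, this one interpolating rule has smaller test error than every $k$NN rule with $k\le n^{1-\beta}$.
\end{remark}

\subsection{Statistical Stability of the Risk}

We next determine how $L$ varies between training sets. Put $\theta=\gamma/d$ and
\[
v=\begin{cases}1/k,&\theta\le1/2,\\k^{1-1/\theta},&1/2\le\theta\le1,\\1,&\theta\ge1.\end{cases}
\]
For $\theta<1$, let
\[
K(u)=(1-\theta)\|u\|^{-\gamma}1\{\|u\|\le1\},\qquad\mathcal K=\frac{K*K}{\pi_d},\qquad I_j=\int_{\mathbb R^m}\mathcal K(u)^j\,du .
\]
The convolution is on $\mathbb R^d$. Since $\mathcal K$ is radial, $\mathbb R^m$ may be any $m$-dimensional subspace. For $1/2<\theta<1$, let $J=(1-\theta)^{1/\theta}\,\Gamma(1+1/\theta)\,\Gamma(2-1/\theta)$.

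\begin{theorem}[Regression]\label{cltreg}
Fix $\gamma\in[0,d)$ and $\beta>0$, and let $n^\beta\le k\le n^{1-\beta}$. If $\gamma>2d/3$, assume that for a set of $x\in\cR$ of positive measure, the law of $Y$ given $X=x$ is not supported on two points. Then $\Var L\sim s_n^2$ and $(L-M)/s_n\Rightarrow N(0,1)$, where
\[
ns_n^2=\E\Big[1_\cR(X)\big\{2b(X)\eps+1_{\{\gamma\ge2d/3\}}Jv\,(\eps^2-\sigma^2(X))\big\}^2\Big]+1_{\{\gamma\le2d/3\}}\frac{2I_2}{\pi_dk}\int_\cR\sigma^4f .
\]
A term whose indicator vanishes is omitted.
\end{theorem}

Apart from the bias contribution, of order $h^4/n$, the variance has order $1/(nk)$ for $\gamma\le2d/3$ and order $k^{2-2d/\gamma}/n$ for $\gamma\ge2d/3$. Below the threshold it comes from products of the errors at pairs of observations. Above the threshold it comes from the spikes of $\widehat\eta$ at single observations, so the fourth moment of the noise enters. The locations of the spikes contribute nothing at leading order: on average, a new spike adds as much risk as it removes from the surrounding ones.

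\begin{theorem}[Classification]\label{cltcls}
Fix $\gamma\in[0,d/2)$.
\begin{enumerate}
\item[(i)] Let $d\ge2$ and $n^{2/(d+2)+\beta}\le k\le Cn^{4/(d+4)}$ for some $\beta,C>0$. Then $\Var L\sim s_n^2$ and $(L-M)/s_n\Rightarrow N(0,1)$, where
\[
s_n^2=\int_\cS\Big(\frac{I_1b^2}k+\frac{I_2}{8k^2}\Big)\frac{f^2r^{d-1}}{\|\dot\eta\|^2}\,d\mathrm{Vol}^{d-1}.
\]
\item[(ii)] Let $d=1$ and $k\sim\lambda n^{4/5}$ with $\lambda>0$. Then $n^{4/5}L\Rightarrow\sum_{y\in\cS}w(y)G_y^2$, with independent
\[
G_y\sim N\Big(\frac{1-\gamma}{3-\gamma}\,\frac{\lambda^2a(y)}{4f(y)^2},\ \frac{\Lambda_\gamma}{4\lambda}\Big).
\]
If $\gamma>0$ and $k'\sim\lambda'n^{4/5}$ with $\lambda'>0$, then $P\{L(k,\gamma)>L(k',0)\}$ converges to a limit in $(0,1)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{pfreg} and~\ref{pfcls}.

\begin{remark}
For $\gamma<d/2$ and $k\asymp n^{4/(d+4)}$, these theorems give relative fluctuations of exact order $h^{m/2}$. So the exponent $m/(2d)$ in Theorem~\ref{main}(i) cannot be increased, for either task and in any dimension. Also, Theorem~\ref{main}(ii) is false for $m=0$.
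\end{remark}

\subsection{Connection with Kernel Smoothing and Level Set Estimation}

For classical smoothers, the uniform equivalence of squared error and its mean goes back to Marron and H\"ardle \cite{MH}. Li \cite{Li} treats the in-sample error of linear smoothers, including nearest neighbors. Hall \cite{Hall} proved limit theorems for the integrated squared error of kernel regression, and we follow his separation into linear and quadratic parts. Interpolated-NN raises further difficulties, since its bandwidth is random and its kernel is not square integrable when $\gamma\ge d/2$.

Mason and Polonik \cite{MP} proved asymptotic normality of the excess risk of plug-in density level sets, with a bounded kernel. We share their use of local blocks and Poissonization. Their bandwidth condition corresponds to $k=O(n^{2/(d+2)})$. Theorem~\ref{cltcls} concerns larger $k$, including the optimal order. Integration across a tube around $\cS$ follows \cite{Sam,XSC}.

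\section{Conclusion}

Except in one-dimensional classification, the benefit of mild interpolation holds for almost every training sequence, and retuning $k$NN does not remove it. The best interpolation level for the observed sample converges to a constant that depends only on the dimension. Our limit laws cover less than our concentration bound. We have not treated regression with $\gamma\ge d$, classification outside the ranges of Theorem~\ref{cltcls}, or test points at the edge of the support.

\newpage
\appendix

Appendix~\ref{prelim} collects the tools. Appendices~\ref{pfmain}--\ref{pfcls} prove the four results in the order in which they were stated.

\section{Preliminary Propositions}\label{prelim}

\subsection{Notation and Basic Facts}

Throughout, $n$ is large, $k\le n^{1-\beta}$, and
\[
\eps_i=Y_i-\eta(X_i),\qquad\sigma_i^2=\sigma^2(X_i),\qquad\rho=v+h^4,\qquad\tau^2=k^{-1}+v^2+h^4 .
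\]
Positive constants $c,C$ may change between occurrences. They may depend on the distribution, on $\beta$ and on any stated bounds on the parameters, but not on $n,k,x$. A \emph{cube} is a cell of a grid of side $h$, lying in a small fixed neighborhood of $\cR$. There are $O(n)$ cubes.

An event is \emph{overwhelming} if its complement has probability $O(n^{-\alpha})$ for every $\alpha$. We write $\xi\prec u$ if $\{|\xi|\le n^\delta u\}$ is overwhelming for every $\delta>0$. Both notions are uniform in the deterministic parameters. The weights are bounded, $\max_i|Y_i|\prec1$, and $\E\max_i|Y_i|^p=O(n)$ for each $p$. Restricting moments of the risk and of its components to an overwhelming event therefore costs $O(n^{-\alpha})$. We do this without further comment.

\paragraph{Neighbor distances.}
Apply the binomial Chernoff bound to balls centered on an $n^{-2}$-net of $\cR$, and use that each $R_j$ is $1$-Lipschitz. This gives an overwhelming event $\Omega$ on which, for all $x\in\cR$,
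\begin{equation}\label{radii}
nR_j^d\le j\log^2n\quad(j\le k+1),\qquad nR_j^d\ge cj\quad(\log^2n\le j\le k+1).
\end{equation}
If $k\ge n^\beta$, we may also require on $\Omega$ that each cube contains $O(k)$ observations and that
\begin{equation}\label{radius}
|R_j(x)/r(x)-1|\le n^{-c}\qquad(|j-k|\le1).
\end{equation}

\paragraph{Conditioning on distances.}
Let $\eta_x(s)=\E(Y\mid\|X-x\|=s)$. Taylor expansion of $\eta$ and $f$ on a small sphere gives $\eta_x(s)=\eta(x)+a(x)s^2+O(s^3)$. Hence
\begin{equation}\label{cond}
\widehat\eta(x)-\eta(x)=\mathcal N+\bar B,\qquad\mathcal N=\sum_jW_{(j)}\{Y_{(j)}-\eta_x(R_j)\},\qquad\bar B=\sum_jW_{(j)}\{a(x)R_j^2+O(R_j^3)\}.
\end{equation}
Given all distances to $x$, the weights are fixed. The variables $Y_{(j)}-\eta_x(R_j)$ are then independent and centered, with bounded moments of every order.

\paragraph{Tube coordinates.}
In classification, A.3 and a partition of unity give a $C^2$ vector field near $\cS$ that is tangent to $\partial\cR$ and along which $\eta$ has derivative one. For small $t_0$, its flow $(y,t)\mapsto y^t$ maps $\cS\times[-t_0,t_0]$ diffeomorphically onto $\{x\in\cR:|\eta(x)-1/2|\le t_0\}$, and
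\begin{equation}\label{tube}
\eta(y^t)=\tfrac12+t,\qquad\|y^t-y\|\le C|t|,\qquad f(x)\,dx=(1+O(|t|))\,dt\,d\mu(y).
\end{equation}
In each cube, the set $\{x\in\cR:|\eta(x)-1/2|\le s\}$ has volume at most $Ch^{d-1}s$. We will also use the identity
\begin{equation}\label{square}
\int_{\mathbb R}2|t|\,1\{t(t+z)<0\}\,dt=z^2 .
\end{equation}

\subsection{Bounds for All Interpolation Levels}

\begin{proposition}\label{block}
For each cube $Q$, suppose that $\xi_Q$ agrees, on an overwhelming event, with a function of the set of observations within distance $2h\log^2n$ of $Q$. Suppose that $\xi_Q\prec u$ with $u\ge n^{-C}$, that $\E\xi_Q^2\le n^C$, and that $\sum_Q\E|\xi_Q|\le\bar u$. Then
\[
\sum_Q(\xi_Q-\E\xi_Q)\prec\sqrt{u\bar u}+u .
\]
\end{proposition}

\begin{proof}
Pass to the local functions and truncate them at $\pm n^\delta u$. Since $\delta$ is arbitrary, we may assume that $\xi_Q$ is exactly local and $|\xi_Q|\le u$.

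Replace the sample size by an independent Poisson$(n)$ variable. The total variation distance between Binomial$(n,p)$ and Poisson$(np)$ is at most $p$ \cite{BH}. So $\E|\xi_Q|$ increases by at most $u$ times the probability of the neighborhood of $Q$. Each neighborhood meets at most $\log^Cn$ others. Thus $\sum_Q\E\xi_Q^2\le u\bar u+u^2\log^Cn$ in the Poisson model.

Split the cubes into $\log^Cn$ classes, each with pairwise disjoint neighborhoods. The variables in a class are independent. By Bernstein's inequality, $\sum_Q\xi_Q-z_n\prec\sqrt{u\bar u}+u$ for a deterministic $z_n$. The Poisson sample size equals $n$ with probability at least $cn^{-1/2}$, so the same bound holds for the original sample. Taking expectations shows that $z_n$ may be replaced by $\sum_Q\E\xi_Q$.
\end{proof}

The next proposition bounds the spikes of $\widehat\eta$ by an envelope of the same form for every $\gamma$.

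\begin{proposition}\label{env}
Let $\omega(x)^2=\min\{1,v/(nR_1(x)^d)\}$. Uniformly in $x\in\cR$ and $\gamma\in[0,\infty]$:
\begin{enumerate}
\item[(a)] $\sum_iW_i^2\le\omega^2\log^Cn$ on $\Omega$;
\item[(b)] $\E\omega(x)^2\le Cv\log n$, and $\int_E\omega^2\prec v(|E|+1/n)$ for each deterministic Borel set $E\subset\cR$ of volume $|E|$;
\item[(c)] $\Xi(x):=\sup_{\gamma\in[0,\infty]}|\widehat\eta(x)-\eta(x)|/(\omega(x)+h^2)\prec1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By (\ref{radii}), $v\le\omega^2\log^2n$. This settles $\theta\ge1$, where $v=1$. For $\theta\le1$, checking the cases $\theta\le1/2$ and $\theta\ge1/2$ separately gives
\begin{equation}\label{elem}
\min\{1,k^{-2}(k/s)^{2\theta}\}\le\min\{1,v/s\}\qquad(0<s\le k).
\end{equation}
Also $W_{(j)}\le k^{-1}(R_k/R_j)^\gamma\le k^{-1}(k/s_j)^\theta$, where $s_j=nR_j^d/\log^2n\le k$. Hence $W_{(j)}^2\le\min\{1,v/s_j\}$. Each term with $j<\log^2n$ is at most $\omega^2\log^2n$. By (\ref{radii}), the other terms sum to at most $Cv\log^3n$.

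(b) The first claim follows from $P(nR_1^d\le s)\le Cs$ and $v\ge1/n$. On $\Omega$ we have $\int_E\omega^2\le\sum_iF(X_i)$, where
\[
F(z)=\int_E\min\Big\{1,\frac v{n\|x-z\|^d}\Big\}1\{n\|x-z\|^d\le\log^2n\}\,dx .
\]
Here $0\le F\le Cv(\log n)/n$ and $n\E F(X)\le Cv|E|\log n$. Apply Bernstein's inequality.

(c) In (\ref{cond}), $|\bar B|\le CR_k^2\prec h^2$. Put $S_j=\sum_{l\le j}\{Y_{(l)}-\eta_x(R_l)\}$. Moment bounds for independent sums and a union bound give $S^*:=\max_{j\le k}|S_j|/\sqrt j\prec1$. The variable $S^*$ does not involve $\gamma$. The weights are nonincreasing in $j$, so summation by parts yields
\[
|\mathcal N|\le S^*\sum_jW_{(j)}(\sqrt j-\sqrt{j-1})\le S^*\Big(\log(ek)\sum_iW_i^2\Big)^{1/2}.
\]
Now use (a).
\end{proof}

\begin{proposition}\label{lower}
For all $\gamma\in[0,\infty]$, $M\ge c\rho/\log^2n$. For $\theta\le3/4$,
\[
M\ge c\Big\{k^{-2}\sum_{j\le k}(k/j)^{2\theta}+h^4\Big\}.
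\]
The constants do not depend on $\gamma$.
\end{proposition}

\begin{proof}
Choose $x_0\in\cM$ with $a(x_0)\ne0$. By symmetry, assume $a(x_0)>0$. Let $x$ range over a small fixed neighborhood of $x_0$. For a small constant $r_0$, put
\[
\Theta=\Big\{\Big(\sum_iW_i^2\Big)^{1/2}+\sum_jW_{(j)}R_j^2\Big\}1\{R_k\le r_0\}.
\]
Condition on distances with $R_k\le r_0$. Then $\bar B\ge c\sum_jW_{(j)}R_j^2$. The centered variable $\mathcal N$ has variance of order $\sum W_i^2$ and fourth moment at most $C(\sum W_i^2)^2$. H\"older's inequality gives $\E\mathcal N_+=\E|\mathcal N|/2\ge c(\sum W_i^2)^{1/2}$. By the Paley--Zygmund inequality, $\widehat\eta-\eta\ge c\Theta$ with conditional probability at least $c$. Therefore, for $0<s\le C$,
\begin{equation}\label{pz}
\inf_xP(\Theta\ge s)\ge p\quad\Longrightarrow\quad M\ge cps^2 .
\end{equation}
In regression this is immediate. In classification, $y^t$ is misclassified with probability at least $cp$ when $y$ is near $x_0$ and $-cs<t<0$; integrate using (\ref{tube}).

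Let $U_j$ be $n$ times the probability of the ball with center $x$ and radius $R_j$. The $U_j/n$ are uniform order statistics. Their representation by exponential sums and the strong law show that, for suitable constants, $cj\le U_j\le Cj$ holds for all $j\le k+1$ with probability at least $1/2$. On that event $R_j^d\asymp j/n$, and for $\theta\le1$,
\[
W_{(j)}\asymp j^{-\theta}\Big/\sum_{l\le k}l^{-\theta}.
\]
The denominator is at most $Ck^{1-\theta}$ for $\theta\le3/4$, and at most $k^{1-\theta}\log(ek)$ for $\theta\le1$. By (\ref{pz}), this proves the second claim. It also gives $M\ge c(k^{-1}+h^4)/\log^2n$ for $\theta\le1$.

It remains to show $M\ge cv/\log^2n$ for $\theta\ge1/2$. Suppose $cj\le U_j\le Cj$ for $2\le j\le k+1$, and $U_1/U_2\le c'v/\log^2n$ with $c'$ small. These events together have probability at least $cv/\log^2n$, because $U_1/U_2$ is uniform and independent of $(U_j)_{j\ge2}$. For $\theta\in[1/2,1]$ they imply $W_{(1)}\ge1/2$, since $v^\theta=k^{\theta-1}$. The same then holds for $\theta>1$, since $W_{(1)}$ is nondecreasing in $\gamma$. Apply (\ref{pz}) with $s=1/2$.
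\end{proof}

\subsection{Linearization and Normal Approximation}

In this subsection, $k\ge n^\beta$ and $\theta\le\theta_0$ for a fixed $\theta_0\in(0,1)$. Put $K_*=n^{\beta/(20d)}$. Then $K_*\le k^{1/20}$ and $K_*^6h^{1/2}\le n^{-c}$. Define
\begin{gather*}
\kappa_i^\circ(x)=\frac1kK\Big(\frac{X_i-x}{r(x)}\Big),\qquad\kappa_i=\min\{\kappa_i^\circ,K_*/k\},\qquad D(x)=\frac{1-\theta}k\sum_{j\le k}\Big(\frac{R_j}{r(x)}\Big)^{-\gamma},\\
B(x)=\sum_iW_i\{\eta(X_i)-\eta(x)\},\qquad Z(x)=\sum_i\kappa_i(x)\eps_i .
\end{gather*}
On $\Omega$ we have $D\ge c$, and both $W_i(x)$ and $\kappa_i(x)$ are at most $\phi(x-X_i)$, where
\begin{equation}\label{phi}
\phi(u)=\min\{1,Ck^{-1}(h/\|u\|)^\gamma\}1\{\|u\|\le Ch\},\qquad\int\phi\le\frac Cn,\qquad\int\phi^2\le\frac{Cv\log n}n .
\end{equation}
The last bound follows from (\ref{elem}).

\begin{proposition}\label{lin}
Uniformly in $x\in\cR$ and $\theta\le\theta_0$:
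\begin{enumerate}
\item[(a)] $\E\min\{1,|D-1|\}\le n^{-c}$ and $\E\sum_i|W_i-\kappa_i|\le n^{-c}$;
\item[(b)] $\E(B-b)^2\le n^{-c}\tau^2$;
\item[(c)] if $\theta_0<1/2$, then $\E(\widehat\eta-\eta-b-Z)^2\le n^{-c}\rho$ and $k\Var Z=\Lambda_\gamma\sigma^2(x)+O(n^{-c})$, and every moment of $\sqrt kZ$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By (\ref{radius}), on $\Omega$,
\[
|DW_i-\kappa_i|\le e_i:=(\kappa_i^\circ-\kappa_i)+Ck^{-1}1\big\{\big|\|X_i-x\|/r-1\big|\le n^{-c}\big\}.
\]
Since $K(u)\le\|u\|^{-d\theta_0}$, integration gives $\E\sum e_i\le n^{-c}$. If $\theta_0<1/2$, it also gives $\E\sum e_i^2\le n^{-c}/k$. The kernel $K$ has average one on the unit ball. So $\sum\kappa_i$ has mean $1+O(n^{-c})$ and variance at most $CK_*/k$. This proves the claim about $D=\sum DW_i$. As $D\ge c$,
\begin{equation}\label{wdiff}
|W_i-\kappa_i|\le Ce_i+C\kappa_i\min\{1,|D-1|\}.
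\end{equation}
By Bernstein's inequality, $\{\sum\kappa_i\le C\}$ is overwhelming. Summing (\ref{wdiff}) proves (a).

(b) The sum $\sum\kappa_i\|X_i-x\|^2$ has mean $r^2\{(d-\gamma)/(d+2-\gamma)+O(n^{-c})\}$ and variance at most $Ch^4K_*/k$. By (a) and (\ref{cond}), $\E|\bar B-b|\le n^{-c}h^2$. Since $|\bar B-b|\le Ch^2$ on $\Omega$, we get $\E(\bar B-b)^2\le n^{-c}h^4$.

Given the distances, $B-\bar B$ is centered with variance at most $C\sum W_{(j)}^2R_j^2$. Split this sum at $R_j=h^{1+1/d}$. Beyond that radius, (\ref{phi}) gives $W_{(j)}\le C/(kh)$. Thus
\[
\sum_jW_{(j)}^2R_j^2\le h^{2+2/d}\sum_iW_i^2+Ch/k .
\]
By Proposition~\ref{env} and $h^2v\le\tau^2$, its expectation is at most $n^{-c}\tau^2$.

(c) Here $\tau^2\asymp\rho$, and $\{\sum\kappa_i^2\le C/k\}$ is overwhelming by Bernstein's inequality. So (\ref{wdiff}) gives $\E\sum(W_i-\kappa_i)^2\le n^{-c}/k$. The first claim follows from (b) and $\widehat\eta-\eta=B+\sum W_i\eps_i$. The second holds because $K^2$ has average $\Lambda_\gamma$ on the unit ball. Finally, Rosenthal's inequality gives $\E|\sqrt kZ|^p\le C_p\{1+(K_*/\sqrt k)^{p-2}\}$ for $p\ge2$.
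\end{proof}

\begin{proposition}\label{normal}
Let $m\ge1$, fix $\gamma<d$, and put $H_{ij}=\int\kappa_i\kappa_j\,d\mu$ and $\mathcal Q=\sum_{i\ne j}H_{ij}\eps_i\eps_j$.
\begin{enumerate}
\item[(a)] If $\theta\le2/3$ in regression, or $\theta<1/2$ in classification, then
\[
\Var\mathcal Q\sim\frac{2I_2}{k^2}\int\sigma^4wr^m\,d\mu,\qquad\Var\int bZ\,d\mu\sim\frac{I_1}k\int b^2\sigma^2wr^m\,d\mu .
\]
\item[(b)] Let $\zeta_i=\zeta_n(X_i,Y_i)$ vanish unless $X_i$ is within $Ch$ of $\cM$. Suppose $\E(\zeta_i|X_i)=0$ and $\E(\zeta_i^4|X_i)^{1/4}\le CK_*h^m\tau/k$. Then $\sum\zeta_i$ and $\mathcal Q$ are uncorrelated. Let $T$ be $\sum\zeta_i$ or $\sum\zeta_i+\mathcal Q$. If $s^2:=\Var T\ge ch^m\tau^2/k$, then $T/s\Rightarrow N(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $c_n(x,x')=n\E[\kappa_1(x)\kappa_1(x')\sigma_1^2]$. The two variances are exactly
\[
2(1-1/n)\iint c_n^2\,d\mu\,d\mu\qquad\text{and}\qquad\iint b(x)b(x')c_n(x,x')\,d\mu\,d\mu .
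\]
If $(x'-x)/r(x)\to u\ne0$, a change of variables gives $kc_n(x,x')\to\sigma^2(x)\mathcal K(u)$. Moreover, $kc_n$ vanishes for $\|x-x'\|>Ch$. It is bounded if $\theta<1/2$, by Cauchy--Schwarz. If $\theta\le2/3$, it is at most $C(h/\|x-x'\|)^{d/3}$, by convolving $\|u\|^{-2d/3}$ with itself. Rescale $x'$ by $r(x)$ in a chart of $\cM$ at an interior point $x$, and apply dominated convergence.

(b) Condition on $X_1,\dots,X_n$. For $i\ne j$, the product $\zeta_l\eps_i\eps_j$ has conditional mean zero, which gives the first claim.

Let $T_Q$ collect the terms of $T$ with $X_i\in Q$. Only $O(h^{-m})$ cubes contribute. We have $|H_{ij}|\le CK_*^2h^m/k^2$, and $H_{ij}=0$ if $\|X_i-X_j\|>Ch$. So the $T_Q$ are conditionally centered and have a dependency graph of bounded degree. Consider a linear or off-diagonal quadratic form in independent centered variables with bounded moments. Its $L^4$ norm is at most a constant times the Euclidean norm of its coefficients \cite{Wh}; for linear forms, fourth moments suffice. Each cube contains $O(k)$ observations on $\Omega$. Hence, conditionally,
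\[
\|T_Q\|_4\le CK_*^2h^m\tau/\sqrt k\le CK_*^2h^{m/2}s .
\]
The conditional variance of $T$ is $\sum_i\E(\zeta_i^2|X_i)$, plus $2\sum_{i\ne j}H_{ij}^2\sigma_i^2\sigma_j^2$ if $\mathcal Q$ is present. Its mean is $s^2$. On $\Omega$, each cube contributes at most $CK_*^4h^ms^2$ to it. By Proposition~\ref{block}, it equals $s^2(1+o_P(1))$.

We now use Stein's bound for local dependence \cite[Section 3]{Ross}. If centered variables $\xi_Q$ have a dependency graph of bounded degree and their sum has variance one, then the Wasserstein distance from that sum to $N(0,1)$ is at most $C\{\sum\E|\xi_Q|^3+(\sum\E\xi_Q^4)^{1/2}\}$. Applied conditionally to the normalized $T_Q$, this bound is $O_P(K_*^6h^{m/2})=o_P(1)$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pfmain}

Steps 1--3 prove (i). We reduce the continuum of values of $\gamma$ to polynomially many brackets, bound the loss in each cube, and apply Proposition~\ref{block}. Step 4 computes the mean.

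\medskip\noindent\emph{Step 1: brackets.}
Fix $k$ and a point $x$ with distinct positive neighbor distances. In regression, each partial sum $\sum_{l\le j}W_{(l)}$ is nondecreasing in $\gamma$ and lies in $[0,1]$. By summation by parts, $\gamma\mapsto\ell(x)$ has total variation at most $Ck(1+\max_iY_i^2)$. In classification, the exponential sum $\gamma\mapsto\sum_{j\le k}R_j^{-\gamma}(Y_{(j)}-1/2)$ has at most $k-1$ real zeros, by Rolle's theorem. So the total variation of $\ell(x)$ is at most $2k$.

Let $F(\gamma)$ be the total variation of $\ell(x)$ over $[0,\gamma]$, integrated against $f$ on $\cR$ and averaged over the sample. Then $F$ is nondecreasing and $F(\infty)\le Cn^2$. The level sets of $(\lfloor n^3F\rfloor,\lfloor\log_2v\rfloor)$ partition $[0,\infty]$ into $O(n^5)$ deterministic intervals, some possibly single points. On such an interval $I$, $v$ varies by a factor of at most two. The functions $\ell^+=\sup_{\gamma\in I}\ell$ and $\ell^-=\inf_{\gamma\in I}\ell$ satisfy
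\begin{equation}\label{bracket}
\E\int_\cR(\ell^+-\ell^-)f\le n^{-3}.
\end{equation}
Below, $v,\rho,\omega,M$ are evaluated at any fixed $\gamma\in I$.

\medskip\noindent\emph{Step 2: one cube.}
We claim that
\begin{equation}\label{cell}
\int_{Q\cap\cR}\ell^+f\prec h^m\rho .
\end{equation}
Fix $\delta>0$. By Proposition~\ref{env}(c), Fubini's theorem and Markov's inequality, the set $\{x:\Xi(x)>n^\delta\}$ has volume at most $n^{-3}$ on an overwhelming event. Its contribution is $\prec n^{-3}\le h^m\rho$. Outside this set, $|\widehat\eta-\eta|\le2n^\delta(\omega+h^2)$ throughout $I$. In regression, (\ref{cell}) now follows from Proposition~\ref{env}(b), as $h^d\ge1/n$.

In classification, write $t=\eta(x)-1/2$. The region $|t|\le4n^\delta\sqrt\rho$ contributes at most $Cn^{2\delta}h^{d-1}\rho$. Cover the rest by $O(\log n)$ shells $s<|t|\le2s$ with $s\ge4n^\delta\sqrt\rho$. On a shell, an error requires $|t|\le4n^\delta\omega$, and so $\ell^+\le32n^{2\delta}\omega^2/s$. By Proposition~\ref{env}(b), the shell contributes
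\[
\prec n^{2\delta}v\{h^{d-1}+1/(ns)\}\le2n^{2\delta}vh^{d-1},
\]
because $1/(ns)\le\sqrt k/n\le h^d$. This proves (\ref{cell}).

\medskip\noindent\emph{Step 3: summation.}
By (\ref{radii}), the variables $\int_{Q\cap\cR}\ell^\pm f$ are local in the sense of Proposition~\ref{block}. By Proposition~\ref{lower}, $\rho\le CM\log^2n$ and $n^{-3}=o(h^{m/2}M)$. Apply Proposition~\ref{block} with $u=h^m\rho$ and $\bar u=2M$. Together with (\ref{bracket}), it gives
\[
\int_\cR\ell^\pm f-M\prec h^{m/2}M .
\]
These two integrals enclose $L$ throughout $I$, and $M$ varies by at most $n^{-3}$ on $I$. A union bound over $k$ and $I$ proves (i).

\medskip\noindent\emph{Step 4: the mean.}
Let $k\ge n^\beta$ and $\gamma\le\gamma_0$. By A.4, $M_0\asymp\rho$. In regression, Proposition~\ref{lin}(c) and Cauchy--Schwarz give $M=M_0+O(n^{-c}\rho)$.

In classification, put $t_1=n^\delta\sqrt\rho$ with $\delta$ small. We have $b+Z\prec\sqrt\rho$. By Proposition~\ref{lin}(c), a point with $|t|=|\eta(x)-1/2|>t_1$ is therefore misclassified with probability at most $4n^{-c}\rho/t^2+O(n^{-\alpha})$. Integration gives
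\begin{equation}\label{outside}
\E\int_{\cR\cap\{|\eta-1/2|>t_1\}}\ell f\le Cn^{-c}\rho\log n .
\end{equation}
Now let $x=y^t$ with $|t|\le t_1$, and let $G\sim N(b(y),\Lambda_\gamma/(4k))$. The Berry--Esseen error for $Z(x)$ is $O(K_*/\sqrt k)$. Also $b(x)-b(y)=O(h^2t_1)$ and $\sigma^2(x)=1/4+O(t_1)$. With Proposition~\ref{lin}(c), these facts show that the laws of $(\widehat\eta(x)-\eta(x))/\sqrt\rho$ and $G/\sqrt\rho$ are within L\'evy distance $n^{-c_1}$. The exponent $c_1>0$ can be taken the same for all small $\delta$.

So the error probability at $y^t$ equals $P\{t(t+G)<0\}$, up to a shift of the threshold by $n^{-c_1}\sqrt\rho$ and an additive error $n^{-c_1}$. By (\ref{tube}) and (\ref{square}), the tube contributes
\[
\int_\cS\E G^2\,d\mu+O(n^{2\delta-c_1}\rho+t_1^3)=M_0+O(n^{-c}\rho)
\]
when $\delta$ is small enough. This proves the assertion about $M$. Combining it with (i) proves (ii), since $h\le n^{-\beta/d}$. \qed

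\section{Proof of Corollary~\ref{oracle}}\label{pforacle}

By Theorem~\ref{main}(i) and the Borel--Cantelli lemma, $\sup_{k,\gamma}|L/M-1|\to0$ almost surely. It therefore suffices to work with $M$.

If $k<n^\beta$, then $v\ge n^{-\beta}$. If $\theta\ge3/4$, then $v\ge k^{-1/3}$. In both cases, Proposition~\ref{lower} gives $n^{4/(d+4)}M\to\infty$ uniformly. For $k\ge n^\beta$ and $\gamma\le\gamma_0$, we have uniformly
\[
M\sim M_0=C_1\frac{\Lambda_\gamma}k+C_2\Big(\frac{d-\gamma}{d+2-\gamma}\Big)^2\Big(\frac kn\Big)^{4/d},
\]
where $C_1,C_2>0$ do not depend on $\gamma$. The minimizing $k$ has order $n^{4/(d+4)}$ and lies in the permitted range. The minimum is asymptotic to $C_3\PR(d,\gamma)n^{-4/(d+4)}$, with $C_3$ independent of $\gamma$. This proves the first assertion.

Next, $k^{-1}\sum_{j\le k}(k/j)^{2\gamma_0/d}\to(1-2\gamma_0/d)^{-1}$ as $k\to\infty$. Proposition~\ref{lower} thus gives
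\[
\liminf_n\ n^{4/(d+4)}\inf_{\gamma\ge\gamma_0}\min_kM(k,\gamma)\ge c\,(1-2\gamma_0/d)^{-4/(d+4)},
\]
with $c$ independent of $\gamma_0$. For $\gamma_0$ close to $d/2$ this exceeds $2C_3$. So only $\gamma\le\gamma_0$ can be nearly optimal. Finally,
\[
(d+4)\frac{\partial}{\partial\gamma}\log\PR(d,\gamma)=\frac{4\{-2\gamma^2+4(d+1)\gamma-d^2\}}{(d-\gamma)(d-2\gamma)(d+2-\gamma)} .
\]
This is negative on $[0,\gamma^*)$ and positive on $(\gamma^*,d/2)$. Hence $\gamma^*$ is the unique minimizer and $\PR(d,\gamma^*)<1$. Uniform convergence on $[0,\gamma_0]$ gives the remaining assertions. \qed

\section{Proof of Theorem~\ref{cltreg}}\label{pfreg}

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. Put $A_{ij}=\langle W_i,W_j\rangle$ and $V(x)=\sum_i\sigma_i^2W_i(x)^2$. Then
\begin{equation}\label{decomp}
L=\int B^2d\mu+\int V\,d\mu+2\sum_i\langle B,W_i\rangle\eps_i+\sum_{i\ne j}A_{ij}\eps_i\eps_j+\sum_iA_{ii}(\eps_i^2-\sigma_i^2).
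\end{equation}
Call a term \emph{negligible} if its variance is $o(\tau^2/n)$. In the last three sums, the coefficients depend only on the covariates. Changing them has a negligible effect if the expected sum of the squared changes is $o(\tau^2/n)$. Steps 1--3 simplify these sums. Step 4 shows that the first two terms are negligible, and Step 5 concludes.

\medskip\noindent\emph{Step 1: the linear term.}
By Cauchy--Schwarz and (\ref{phi}),
\[
\sum_i\langle B-b,W_i\rangle^2\le\frac Cn\int(B-b)^2d\mu .
\]
Its mean is at most $n^{-c}\tau^2/n$ by Proposition~\ref{lin}(b). If $X_i$ is farther than $Ch$ from $\partial\cR$, direct integration gives $\langle b,\kappa_i\rangle=1_\cR(X_i)b(X_i)/n+O(n^{-c}h^2/n)$. The excluded strip has probability $O(h)$. By Proposition~\ref{lin}(a),
\[
\E\sum_i\big|\langle b,W_i\rangle-1_\cR(X_i)b(X_i)/n\big|\le n^{-c}h^2 .
\]
Each summand is at most $Ch^2/n$. So we may replace $\langle B,W_i\rangle$ by $1_\cR(X_i)b(X_i)/n$.

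\medskip\noindent\emph{Step 2: the off-diagonal term.}
Both $A_{ij}$ and $H_{ij}$ are at most $C(\phi*\phi)(X_i-X_j)$.

Suppose $\theta>2/3$. The integral $\int\phi^{4/3}$ is at most $Ck^{-1/3}/n$ if $\theta<3/4$, and at most $Cv(\log n)/n$ otherwise. Young's inequality gives
\[
\E\sum_{i\ne j}A_{ij}^2\le Cn^2\|\phi\|_{4/3}^4\le C(k^{-1}+v^3\log^3n)/n=o(v^2/n).
\]
So this term is negligible.

Suppose $\theta\le2/3$. Then $\|\phi*\phi\|_{5/2}\le\|\phi\|_{10/7}^2\le Ck^{-2}h^{7d/5}$, and hence
\[
\E\sum_{i\ne j}|A_{ij}-H_{ij}|^{5/2}\le C(nk)^{-3/2}.
\]
Proposition~\ref{lin}(a) and $\sum\kappa_i\le C$ give $\E\sum_{i\ne j}|A_{ij}-H_{ij}|\le n^{-c}$. By H\"older's inequality, $\E\sum_{i\ne j}(A_{ij}-H_{ij})^2\le n^{-c}/(nk)$. So we may replace this term by $\mathcal Q$.

\medskip\noindent\emph{Step 3: the diagonal term.}
By (\ref{phi}), $A_{ii}\le Cv(\log n)/n$. If $\theta<2/3$, then $v^2\le n^{-c}/k$, and the term is negligible.

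Let $\theta\ge2/3$, so that $v\ge k^{-1/2}$. For $p=2,3$, put $\psi_{i,p}=(\kappa_i^\circ)^2/(1+\kappa_i^\circ)^p$. Use polar coordinates and substitute $\kappa_i^\circ=s^{-\theta}$. This shows that $\E\psi_{i,p}(x)=(J_p+O(n^{-c}))v/n$, where
\[
J_2=(1-\theta)^{1/\theta}\int_0^\infty\frac{ds}{(1+s^\theta)^2},\qquad J_3=(1-\theta)^{1/\theta}\int_0^\infty\frac{s^\theta\,ds}{(1+s^\theta)^3}.
\]
The same substitution gives $\int\psi_{i,p}\,d\mu\le Cv/n$. If $X_i$ is farther than $Ch$ from $\partial\cR$, this integral equals $1_\cR(X_i)(J_p+O(n^{-c}))v/n$. The beta integral and integration by parts yield
\begin{equation}\label{cancel}
J=J_2=2\theta J_3 .
\end{equation}

We claim that
\begin{equation}\label{spike}
\E\Big[1_\Omega\sum_i|W_i^2D^{2-p}-\psi_{i,p}|\Big]\le n^{-c}v\qquad(p=2,3).
\end{equation}
Observations with $\|X_i-x\|>r/2$ contribute $O(1/k)$ in total. For any other observation, $D=\kappa_i^\circ+D_i$ on $\Omega$. Here $D_i$ is the sum defining $D$, taken over the $k-1$ nearest of the other $n-1$ observations. It is independent of $X_i$ and is at least $c$ on $\Omega$. The proof of Proposition~\ref{lin}(a) gives $\E\min\{1,|D_i-1|\}\le n^{-c}$. Since $W_i^2D^{2-p}=(\kappa_i^\circ)^2/(\kappa_i^\circ+D_i)^p$, the $i$th summand in (\ref{spike}) is at most $C\psi_{i,p}\min\{1,|D_i-1|\}$. Independence proves the claim.

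Taking $p=2$ and integrating gives
\begin{equation}\label{diag}
\E\sum_i|A_{ii}-1_\cR(X_i)Jv/n|\le n^{-c}v .
\end{equation}
Each summand is at most $Cv(\log n)/n$. So we may replace $A_{ii}$ by $1_\cR(X_i)Jv/n$.

\medskip\noindent\emph{Step 4: the design terms.}
For a symmetric statistic $F_n$ and any function $F_{n-1}$ of the first $n-1$ observations, the Efron--Stein inequality gives $\Var F_n\le n\E(F_n-F_{n-1})^2$. In this step, unprimed quantities use the first $n-1$ observations and primed ones use all $n$, with the same $k$ and $r$. The preceding estimates hold for both samples. Write $z=X_n$; it is independent of the unprimed quantities.

Adding $z$ can only decrease the other weights. So the weights change by at most $2\phi(x-z)$ in total, and $|B'-B|\le Ch\,\phi(x-z)$. Also $\E B(x)^2\le C\tau^2$. Minkowski's inequality and (\ref{phi}) give
\[
n\E\Big(\int(B'^2-B^2)\,d\mu\Big)^2\le C(h^2\tau^2+h^4v^2\log^2n)/n=o(\tau^2/n).
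\]
Thus $\int B^2d\mu$ is negligible.

For $V$, write $D'=(1+q)D$, where
\[
q(x)=\frac{1-\theta}{kD}\Big[\Big(\frac{\|x-z\|}r\Big)^{-\gamma}-\Big(\frac{R_k}r\Big)^{-\gamma}\Big]_+ .
\]
The neighbor displaced by $z$ had weight at most $1/k$. Therefore
\begin{equation}\label{addone}
V'-V=\sigma^2(z)W_n'^2-V\{1-(1+q)^{-2}\}+O(k^{-2})1\{\|x-z\|\le Ch\}.
\end{equation}
The factor in braces lies between $0$ and $C\phi(x-z)$. Given $z$, apply Proposition~\ref{env}(a),(b) on the $O(\log n)$ dyadic level sets of $\phi(\cdot-z)$. This gives $\int V\phi(\cdot-z)\,d\mu\prec v/n$. Hence
\[
\Delta:=\int(V'-V)\,d\mu\prec v/n .
\]
If $\theta<2/3$, it follows that $n\E\Delta^2=o(\tau^2/n)$.

If $\theta\ge2/3$, the same conclusion follows once we prove
\begin{equation}\label{small}
\E|\Delta|\le n^{-c}v/n .
\end{equation}
Write $\approx$ for equality up to an $L^1$ error of this order. The points $z$ within $Ch$ of $\partial\cR$ have probability $O(h)$ and may be discarded. For the remaining $z\notin\cR$, $\Delta=0$ on $\Omega$. So we restrict to $z\in\cR$ farther than $Ch$ from $\partial\cR$.

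The last term of (\ref{addone}) integrates to $O(1/(nk))\approx0$. By (\ref{diag}) and exchangeability, the first term integrates to $\sigma^2(z)A_{nn}'\approx\sigma^2(z)J_2v/n$. For the middle term, put
\[
\chi(x)=k^{-1}\min\big\{K_*,\ (1-\theta)[(\|x-z\|/r(x))^{-\gamma}-1]_+\big\}.
\]
Direct integration gives $\int\chi\,d\mu=(\theta+O(n^{-c}))/n$. The set where $\chi=K_*/k$ lies in a ball of radius $ChK_*^{-1/\gamma}$ around $z$. On that ball, $\phi(\cdot-z)$ and $\chi$ have integrals at most $n^{-c}/n$. Off that set, (\ref{radius}) and $q\le CK_*/k$ give
\[
1-(1+q)^{-2}=2\chi/D+O(n^{-c}/k)1\{\|x-z\|\le Ch\}.
\]
Now use $\E V(x)\le v\log^Cn$, then the Lipschitz property of $\sigma^2$ and (\ref{spike}) with $p=3$:
\[
\int V\{1-(1+q)^{-2}\}\,d\mu\approx2\int\frac{\chi V}D\,d\mu\approx2\sigma^2(z)\sum_{i<n}\int\chi\psi_{i,3}\,d\mu .
\]
Given $z$, the summands are i.i.d., nonnegative and at most $CK_*v/(nk)$. Their sum has mean $(\theta J_3+O(n^{-c}))v/n$, and hence variance at most $C(K_*/k)(v/n)^2$. We conclude that
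\[
\Delta\approx\sigma^2(z)(J_2-2\theta J_3)\,v/n=0,
\]
by (\ref{cancel}). This proves (\ref{small}). So $\int V\,d\mu$ is negligible for every $\theta<1$.

\medskip\noindent\emph{Step 5: the limit.}
We have shown that $L-M$ differs by a centered negligible term from $T=\sum_i\zeta_i+1_{\{\theta\le2/3\}}\mathcal Q$, where
\[
\zeta_i=n^{-1}1_\cR(X_i)\big\{2b(X_i)\eps_i+1_{\{\theta\ge2/3\}}Jv(\eps_i^2-\sigma_i^2)\big\}.
\]
Since $wr^d=k/(n\pi_d)$, Proposition~\ref{normal} gives $\Var T\sim s_n^2$. It remains to check that $ns_n^2\ge c\tau^2$.

For $\theta\le2/3$ we have $v^2\le1/k$, and the second term of $ns_n^2$ is at least $c/k$. The first term is nonnegative and at least $ch^4-Cv^2$. Together these give the bound.

For $\theta>2/3$ we have $v^2\ge1/k$. The variables $a(X)f(X)^{-2/d}\eps$ and $\eps^2-\sigma^2(X)$ are linearly independent on $\{X\in\cR\}$. Indeed, the first is nonzero by A.4. A relation involving the second would confine $\eps$ to the roots of a quadratic for almost every $x\in\cR$, contrary to the assumption. Hence $ns_n^2\ge c(h^4+v^2)$.

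As $h^d/k=1/n$, Proposition~\ref{normal}(b) applies to $T$ and completes the proof. \qed

\section{Proof of Theorem~\ref{cltcls}}\label{pfcls}

In both parts, $\rho\asymp\tau^2\asymp1/k$ and $k^{-1/2}\le n^{-c}h$. After decreasing $\beta$, we have $n^\beta\le k\le n^{1-\beta}$. We first compare $L$ with
\[
\widetilde L=\int_\cS G(y)^2\,d\mu(y),\qquad G=b+Z .
\]

\medskip\noindent\emph{Step 1: reduction to the decision boundary.}
Let $t_1=n^\delta\sqrt\rho$, with $\delta$ so small that $t_1\le n^{-c}h$. Since $\gamma<d/2$, a translation or relative dilation of $K$ by $s\le1/2$ changes it by $O(s^c)$ in $L^2$. To see this, remove a ball of radius $\sqrt s$ at the origin and a shell of width $O(s)$ at the unit sphere, and use the mean value theorem elsewhere. Truncation at $K_*$ does not increase differences. Hence $\E\{Z(y^t)-Z(y)\}^2\le Ck^{-1}(|t|/h)^c$ for $|t|\le t_1$. With Proposition~\ref{lin}(c), this gives
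\[
\E\{\widehat\eta(y^t)-\eta(y^t)-G(y)\}^2\le n^{-c_1}/k\qquad(|t|\le t_1),
\]
where $c_1>0$ is the same for all small $\delta$.

Put $u=n^{-c_1/3}k^{-1/2}$. The indicators $1\{\widehat g(y^t)\ne g(y^t)\}$ and $1\{t(t+G(y))<0\}$, for $t\neq0$, can differ in only two cases. The first is $|\widehat\eta(y^t)-\eta(y^t)-G(y)|>u$, which has probability at most $n^{-c_1/3}$. The second is $|t+G(y)|\le u$, which confines $t$ to an interval of length $2u$. Also, $\{|G(y)|\le t_1\}$ is overwhelming.

Let $\ell_\cS(y)$ be the integral of $\ell(y^t)$ over $|t|\le t_1$, including the factor $1+O(|t|)$ from (\ref{tube}). By (\ref{square}), for small enough $\delta$,
\begin{equation}\label{fiber}
\E|\ell_\cS(y)-G(y)^2|\le C(t_1^2n^{-c_1/3}+t_1u+t_1^3)\le n^{-c}/k .
\end{equation}
Together with (\ref{outside}), this yields $\E|L-\widetilde L|\le n^{-c}/k$.

\medskip\noindent\emph{Step 2: the case $d\ge2$.}
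The last bound may exceed $s_n$, so we center the difference and use locality. Assign each tube point $y^t$, $|t|\le t_1$, to the cube containing $y$. Assign every other point of $\cR$ to its own cube. Let $\xi_Q$ be the integral of $\ell f$ over the points assigned to $Q$, minus $\int_{Q\cap\cS}G^2d\mu$. Then $L-\widetilde L=\sum_Q\xi_Q$.

Since $t_1=o(h)$, each $\xi_Q$ is local and involves test points from $O(1)$ cubes. By (\ref{cell}), Minkowski's inequality and the moment bounds for $Z$, we have $\xi_Q\prec h^m/k$. By (\ref{outside}) and (\ref{fiber}), $\sum_Q\E|\xi_Q|\le n^{-c}/k$. Proposition~\ref{block} now gives
\[
(L-\widetilde L)-\E(L-\widetilde L)\prec n^{-c}h^{m/2}/k .
\]
As $s_n\asymp h^{m/2}/k$, we obtain $\Var(L-\widetilde L)=o(s_n^2)$. Next, expand
\[
\widetilde L=\int b^2d\mu+\sum_i\zeta_i+\mathcal Q+\sum_iH_{ii}\eps_i^2,\qquad\zeta_i=2\eps_i\int b\kappa_i\,d\mu .
\]
The last sum has i.i.d.\ terms. Each is at most $CK_*^2h^m/k^2$ and is nonzero with probability $O(h)$. So its variance is at most $CK_*^4h^m/k^3=o(s_n^2)$. Since $\sigma^2=1/4$ on $\cS$, Proposition~\ref{normal} gives $\Var(\sum\zeta_i+\mathcal Q)\sim s_n^2$. Finally, $|\zeta_i|\le CK_*h^{m+2}/k$, so Proposition~\ref{normal}(b) applies. This proves (i).

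\medskip\noindent\emph{Step 3: the case $d=1$.}
The set $\cS$ is finite, and Step 1 gives $n^{4/5}(L-\widetilde L)\to0$ in probability. For large $n$, the kernels at distinct points of $\cS$ have disjoint supports, so the variables $Z(y)$ are uncorrelated. The summands of $\sqrt kZ(y)$ are bounded by $K_*/\sqrt k\to0$. The multivariate Lindeberg theorem and $r=k/(2nf)$ give
\[
\big(n^{2/5}G(y)\big)_{y\in\cS}\Rightarrow(G_y)_{y\in\cS},
\]
which proves the stated limit.

The same argument applies jointly to $(k,\gamma)$ and $(k',0)$. Denote the second limit vector by $(G_y')$. For $\gamma>0$, the two rescaled kernels are linearly independent in $L^2$, because exactly one of them is unbounded. So the joint Gaussian limit is nondegenerate. The polynomial $\sum_yw(y)(G_y^2-G_y'^2)$ takes both signs and vanishes with probability zero. Therefore $P\{L(k,\gamma)>L(k',0)\}$ converges to the probability that this polynomial is positive, which lies in $(0,1)$. \qed

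\end{document}
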